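# THE KAPLAN–MEIER WEIGHTED LASSO AND ITS ITERATION BELOW THE NOISE LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** Theory for penalized censored regression assumes that the penalty dominates the noise. We determine the limit of the Kaplan–Meier weighted Lasso in a partly linear model uniformly over all vanishing penalties, down to exact interpolation. We assume a fixed sparse signal, light-tailed errors with a positive density, independent censoring with sufficient follow-up, a slowly growing sieve, $p/n\to\infty$, and $\log p=o(n/\log^3 n)$. The covariates are subgaussian and well conditioned, with weakly correlated squares, but need not be Gaussian or independent of one another. Below an explicit threshold, spurious covariates undo part of the censoring correction: the estimate behaves as if the censoring survival function $G$ were $(1-\rho)G+\rho$, where $\rho$ solves a scalar equation. Without censoring, every vanishing penalty is therefore consistent, and so is basis pursuit. With log-concave $G$, a nonzero signal and an unrestricted nonparametric component, the threshold is necessary and sufficient for consistency. Iterated adaptive reweighting with exponent $\gamma\ge1$ repairs the bias. Apart from finitely many limiting values of the normalized penalty, it recovers the signs whenever $\lambda\to0$ and $\lambda^{1/(1+\gamma)}$ dominates the noise.

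*Key words and phrases:* Basis pursuit, benign overfitting, iterated Lasso, Kaplan–Meier weights, right censored data.

## 1. Introduction

Let $T$ be a transformed survival time and $C$ a censoring time. The data are $n$ iid copies of $Y=\min(T,C)$, $\delta=I_{[T\le C]}$, a high-dimensional covariate $X\in\mathbb R^p$ and a low-dimensional covariate $Z$. We study the model
$$T=X^T\beta_0+\eta_0(Z)+\epsilon, \tag{1.1}$$
where $\beta_0$ is sparse and the unknown function $\eta_0$ includes the intercept. In prognosis studies, $X$ holds genomic measurements and $Z$ clinical ones.

Ma and Du (2012) fit (1.1) by the weighted least squares method of Stute (1993). They start from a Lasso and repeat the adaptive Lasso step of Zou (2006), with one penalty level $\lambda$ throughout. Their analysis follows the usual route (Bickel, Ritov, and Tsybakov (2009)), in which $\lambda$ dominates the largest score. To make $\lambda\asymp(\log p/n)^{1/2}$ suffice, they assume that the weighted scores are subgaussian. Huang and Ma (2010) instead assume that weights and errors are independent.

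Kaplan–Meier weights can be very heavy-tailed, however. In the simulation design of Ma and Du (2012), the inverse probability weighted error has infinite variance (Section 3.2). Even without censoring, cross validation often chooses smaller penalties than the standard theory allows (Chetverikov, Liao, and Chernozhukov (2021)). So we ask what the procedure estimates when the penalty does not dominate the noise, and what iteration then achieves.

For unweighted data, Bellec (2018) showed that small penalties inflate the in-sample error. The coefficient error can behave differently. For the minimum $l_1$-norm interpolator, known as basis pursuit, Wojtaszczyk (2010), DeVore, Petrova, and Wojtaszczyk (2009), and Chinot, Löffler, and van de Geer (2022) bounded that error by a multiple of the noise size. Koehler et al. (2021) proved consistency for Gaussian designs, and Wang, Donhauser, and Yang (2022) found the exact risk, of order $1/\log(p/n)$, for independent Gaussian covariates. Zhou et al. (2022) described overfitting in Gaussian designs through Moreau envelopes of the loss, an idea close to our limit problem. Lecué and Shang (2026) study sharp Lasso rates by splitting the feature space. Beyond Gaussian designs, Han and Shen (2023) treat independent entries with $p$ comparable to $n$, and Kur et al. (2024) use uniform convexity, which the $l_1$ norm lacks. That interpolators ignore importance weights was noted by Byrd and Lipton (2019), and selection by thresholding basis pursuit was studied by Saligrama and Zhao (2011).

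Under conditions (C1)–(C4) below, we obtain three results.

(i) We find the limit of the weighted Lasso uniformly over all vanishing penalties. As the penalty falls, the limit moves continuously from the truth to the complete-case regression. Under the further conditions of Corollary 1(b), this gives the exact consistency threshold.

(ii) The limit theorem allows dependent, non-Gaussian covariates. Its uncensored case gives, to our knowledge, the first consistency proof for basis pursuit with noisy data under such designs. Unlike the Gaussian results, it keeps the signal fixed and gives no rate.

(iii) For $\gamma\ge1$, and outside a finite exceptional set of penalty constants, iteration recovers the signs even from an inconsistent or interpolating start. It needs only $\lambda^{1/(1+\gamma)}$, rather than $\lambda$, to dominate the noise.

Section 2 gives the procedure and the theorems, Section 3 two examples, and Section 4 a discussion. Proofs are in the Appendix.

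## 2. Penalized Estimation and Variable Selection

We regard $X=(X_1,X_2,\ldots)$ as an infinite sequence, of which the first $p=p_n$ coordinates are used. The law of $O=(Y,\delta,X,Z)$ is fixed, and $\beta_0$ has a finite support $S$. Vectors in $\mathbb R^p$ are padded with zeros. We write $|\cdot|_q$ for vector norms, $P$ and $P_n$ for population and sample means, and $\|\cdot\|$ and $\|\cdot\|_n$ for the corresponding $L_2$ norms. The value of $X_j$ for subject $i$ is $X_{ij}$.

### 2.1. Weighted least squares estimation

Let $G(y)=P(C>y)$, let $\hat G$ be its Kaplan–Meier estimator, and put $\hat g=\hat G(Y-)$. The Kaplan–Meier weights are $w_i=\delta_i/(n\hat g_i)$. Given a sieve $\mathcal H_n$ of functions of $Z$, the profiled loss is
$$Q_n(b)=\min_{f\in\mathcal H_n}P_n\frac{\delta\{Y-X^Tb-f(Z)\}^2}{2\hat g},\qquad b\in\mathbb R^p. \tag{2.1}$$

### 2.2. Penalized variable selection

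The procedure of Ma and Du (2012) is as follows.

(S1) Let $\tilde\beta(\lambda)$ minimize $Q_n(b)+\lambda|b|_1$, with $\tilde\eta(\lambda)$ the corresponding $f$ in (2.1). Set $\beta^{(0)}=\tilde\beta(\lambda)$.

(S2) For $m\ge0$, let $\beta^{(m+1)}$ minimize $Q_n(b)+\lambda\sum_j|\beta_j^{(m)}|^{-\gamma}|b_j|$. Coordinates that are zero stay zero.

Our $\lambda$ corresponds to $\lambda_n/n$ in their theorems. At $\lambda=0$, (S1) means minimizing $|b|_1$ over pairs $(b,f)$ that fit all uncensored observations exactly. Our results hold for every choice of minimizers.

### 2.3. Partially corrected regressions

Let $\mathcal H$ be the $L_2$ closure of $\bigcup_n\mathcal H_n$, and let $\mathcal L=\{X^Tb+f(Z):b\in l_2,\ f\in\mathcal H\}$. For $0\le\rho\le1$, put $G_\rho=(1-\rho)G+\rho$ and
$$\theta_\rho=X^T\beta_\rho+\eta_\rho(Z)=\arg\min_{\theta\in\mathcal L}P\frac{\delta(Y-\theta)^2}{G_\rho(Y)},\qquad u_\rho=\frac{\delta(Y-\theta_\rho)}{G_\rho(Y)}. \tag{2.2}$$
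Thus $\theta_0$ is the true regression function and $\theta_1$ is the complete-case regression. Define
$$\ell_n=\Big\{\frac{2\log(p/n)}{n}\Big\}^{1/2},\qquad c_*=\|u_0\|=\Big\{E\frac{\epsilon^2}{G(T)}\Big\}^{1/2}\in(0,\infty].$$
For $0\le c<c_*$, let $\rho(c)\in(0,1]$ solve
$$(1-\rho)\|u_\rho\|=c. \tag{2.3}$$
For $c_*\le c\le\infty$, set $\rho(c)=0$.

### 2.4. Asymptotic properties

Our conditions are these.

(C1) The error $\epsilon$ is independent of $(X,Z)$ and has mean zero, variance $\sigma^2$, and $Ee^{a|\epsilon|}<\infty$ for some $a>0$. Its density is bounded, continuous and positive on $\mathbb R$. The time $C\in(-\infty,\infty]$ is independent of $(T,X,Z)$, and $G$ is continuous and positive on $\mathbb R$.

(C2) $EX_j=0$ and $EX_j^2=1$. There is $M<\infty$ such that, for every finitely supported unit vector $b$,
$$E\{e^{(X^Tb)^2/M^2}\mid Z\}\le2,\qquad \mathrm{Var}(X^Tb\mid Z)\ge M^{-2},\qquad \mathrm{Var}\Big(\sum_jb_jX_j^2\Big)\le M^2 .$$

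(C3) The linear spaces $\mathcal H_n$ are nonrandom, increase with $n$, and contain the constants. The function $\eta_0$ is bounded and lies in $\mathcal H$. With $r_n=\dim\mathcal H_n$ and $\zeta_n=\sup_{0\ne f\in\mathcal H_n}\|f\|_\infty/\|f\|$, we have $\zeta_n^2r_n/n\to0$.

(C4) $p/n\to\infty$ and $(\log p)(\log n)^3/n\to0$.

Condition (C1) allows $G$ to decay arbitrarily fast, and it includes the uncensored case $G\equiv1$. When $X$ is independent of $Z$, (C2) holds for standardized linear processes with iid subgaussian innovations and spectral density bounded above and away from zero. It also holds for uniformly bounded covariates, such as genotypes, that form independent, uniformly well-conditioned blocks of bounded size. For nested splines on regular knots and a design density bounded above and below, the growth condition in (C3) is $r_n=o(n^{1/2})$. No sparse Riesz condition is placed on the weighted sample, and the conditions on the sieve are separate from those on $X$.

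**Proposition 1.** *Under* (C1)–(C3), *equation* (2.3) *has a unique solution. The maps $c\mapsto\rho(c)$ and $c\mapsto(\beta_{\rho(c)},\eta_{\rho(c)})\in l_2\times\mathcal H$ are continuous on $[0,\infty]$. The set*
$$\mathcal E=\{c\in[0,\infty]:\beta_{\rho(c),j}=0\text{ for some }j\in S\}$$
*is a finite subset of $[0,c_*)$.*

#### 2.4.1. The initial estimate

Write $\rho_\lambda=\rho(\lambda/\ell_n)$, and define the statistic
$$\hat\rho(\lambda)=\frac{\ell_n^2|\tilde\beta(\lambda)|_1}{\lambda+\ell_n^2|\tilde\beta(\lambda)|_1}.$$

**Theorem 1.** *Suppose that* (C1)–(C4) *hold and $\bar\lambda_n\to0$. Then, in probability,*
$$\sup_{0\le\lambda\le\bar\lambda_n}\Big\{|\tilde\beta(\lambda)-\beta_{\rho_\lambda}|_2+P|\tilde\eta(\lambda)-\eta_{\rho_\lambda}|+|\hat\rho(\lambda)-\rho_\lambda|\Big\}\to0 .$$

Because the convergence is uniform, it covers data-driven penalties in $[0,\bar\lambda_n]$. The statistic $\hat\rho$ estimates how much of the censoring correction has been lost.

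**Corollary 1.** *Suppose that* (C1)–(C4) *hold.*

(a) *Without censoring, $\sup_{0\le\lambda\le\bar\lambda_n}|\tilde\beta(\lambda)-\beta_0|_2\to0$ in probability for every $\bar\lambda_n\to0$. In particular, basis pursuit is consistent.*

(b) *If $\lambda_n\to0$ and $\liminf\lambda_n/\ell_n\ge c_*$, then $\tilde\beta(\lambda_n)$ is $l_2$-consistent. If $G\not\equiv1$ is log-concave, $\beta_0\ne0$, and $\mathcal H$ contains all square-integrable functions of $Z$, then the condition on the $\liminf$ is also necessary for consistency along any $\lambda_n\to0$.*

On the log-time scale, $G$ is log-concave for exponential, Weibull, log-normal and log-logistic censoring.

The proof of Theorem 1 has two main ideas. First, the covariates can reproduce any fixed light-tailed function $h(O)$ on the sample at an $l_1$ cost of about $\|h\|/\ell_n$. Inclusions for random polytopes usually rely on independent columns (Litvak et al. (2005)). We instead build the coefficients from a martingale across subjects. Together with a duality argument, this identifies the fitted values on the sample.

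Second, we must show that the overfitted coefficients vanish in $l_2$. Subjects with very small population residuals barely influence which coefficient vectors are nearly optimal. They therefore serve as a validation sample inside the training data. This step replaces the Gaussian comparison inequalities of earlier work.

#### 2.4.2. The iterated estimate

Define the noise level $\nu_n=\max\{|\nabla Q_n(\beta_0)|_\infty,\ell_n\}$.

**Theorem 2.** *Suppose that* (C1)–(C4) *hold, $\gamma\ge1$, $0<\lambda_n\to0$, and $\lambda_n/\ell_n\to c\in[0,\infty]\setminus\mathcal E$. If $\nu_n=o_P(\lambda_n^{1/(1+\gamma)})$, then there is a constant $K$ such that, with probability tending to one,*
$$\mathrm{sign}(\beta^{(m)})=\mathrm{sign}(\beta_0)\quad\text{and}\quad|\beta^{(m)}-\beta_0|_2\le K(\nu_n+\lambda_n)\qquad\text{for all }m\ge3\log n .$$

If $\nu_n=O_P\{(\log p/n)^{1/2}\}$, as it is for subgaussian scores, the admissible penalties have $(\log p/n)^{(1+\gamma)/2}\ll\lambda_n\ll1$. Without censoring, $\mathcal E$ is empty. The next bound is crude, but it applies to weights with infinite variance. Let $\bar F(y)=P(T>y)$.

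**Proposition 2.** *Suppose that* (C1)–(C4) *hold and $\inf_yG(y)/\bar F(y)^{k}>0$ for some $k\ge0$. With $a_n=\inf_{f\in\mathcal H_n}\|\eta_0-f\|_\infty$,*
$$\nu_n=O_P\big\{(\log p)^{1/2}\big(a_n+\zeta_nn^{-1/(4+2k)}\log n\big)\big\}.$$

## 3. Examples

### 3.1. A Gaussian model

Let $X$ and $\epsilon$ be Gaussian, with $\beta_0\neq0$ and no clinical covariates. Put $R^2=\mathrm{Var}(X^T\beta_0)/\mathrm{Var}(T)$. Let $v_\rho$ be the variance of $T$ after reweighting its law by $G/G_\rho$, divided by $\mathrm{Var}(T)$. Regressing $X$ on $T$, as in Goldberger (1981), gives
$$\beta_\rho=\frac{v_\rho}{1-R^2+R^2v_\rho}\,\beta_0 ,$$
so $\mathcal E$ is empty.

Take $G=\bar F$, which censors half the sample, and $p=n^2$. Then $c_*=\infty$, so the Lasso is inconsistent for every $\lambda_n=O\{(\log p/n)^{1/2}\}$. Here $v_1=1-1/\pi$, so for $R^2=1/2$ the limit at $\lambda_n=o(\ell_n)$ is about $0.81\beta_0$. In contrast, Theorem 2 and Proposition 2 show that the iterated estimate is sign consistent at $\lambda_n=c\ell_n$, for every $c>0$, if $\gamma>2$. It is also sign consistent at $\lambda_n=n^{-A}$, $A>0$, if $\gamma\ge1$ and $1+\gamma>6A$.

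### 3.2. Weibull failure times with exponential censoring

Ma and Du (2012) simulate autoregressive Gaussian covariates, Weibull failure times and exponential censoring. After rescaling, this law satisfies (C1) and (C2). Here $1/G(T)=\exp(ae^T)$ for some $a>0$. Since $e^{X^T\beta_0}$ is log-normal, it has no exponential moment, and $c_*=\infty$. Under (C3) and (C4), every penalty $c\ell_n$ therefore loses a positive fraction of the censoring correction, however large the constant $c$.

## 4. Discussion

Under our conditions, too small a penalty does not destroy consistency for complete data. For censored data it can, because the irrelevant covariates absorb the most heavily weighted residuals most strongly. The effective weights become $\delta/G_\rho$, which are bounded by $1/\rho$. Iteration removes these covariates and so restores the correction. This offers one explanation of the benefit from iterating that Ma and Du (2012) report.

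The results have limitations. The sparsity is fixed and Theorem 1 gives no rate. Near interpolation, the rate can be no better than logarithmic in $p/n$ in general, by Wang, Donhauser, and Yang (2022). We have not determined what the iteration does when $c\in\mathcal E$, and we do not claim that the noise condition in Theorem 2 is necessary.

## Appendix

We write $t=\{2\log(p/n)\}^{1/2}$ and $s(b)=\ell_n|b|_1$, so that $\ell_n=t/\sqrt n\to0$ and $t\to\infty$. Constants $K$ may change from line to line, and "whp" means with probability tending to one. Inside $P$ and $P_n$, $G$ stands for $G(Y)$. The $\varsigma_i$ are independent random signs.

### A.1. Preliminary facts

By duality, (C2) gives, for every $h\in L_2$,
$$\sum_j\{P(hX_j)\}^2\le M^2\|h\|^2,\qquad\sum_j\{Ph(X_j^2-1)\}^2\le M^2\|h\|^2. \tag{A.1}$$
Given $Z$, the $L_2$ and $L_4$ norms of $X^Tb+f(Z)$ are both comparable to $|b|_2+|f(Z)|$. The Paley–Zygmund inequality thus gives $q_0\in(0,1/2]$ such that, for $b\in l_2$,
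$$P\{|X^Tb+f(Z)|\ge q_0(|b|_2+|f(Z)|)\mid Z\}\ge2q_0 . \tag{A.2}$$
Now $P(\delta=1\mid X,Z)$ is a positive nonincreasing function of $\theta_0$, and $P(\theta_0>K\mid Z)\le q_0$ for large $K$. Hence
$$E\{\delta|X^Tb+f(Z)|\mid Z\}\ge(|b|_2+|f(Z)|)/K . \tag{A.3}$$
So $\|\delta\theta\|$, $\|\theta\|$ and $|b|_2+\|f\|$ are equivalent norms of $\theta=X^Tb+f$. In particular, $\mathcal L$ is closed and (2.2) is well defined.

We use two standard facts. First, $\hat G\to G$ uniformly on every half-line $(-\infty,y]$. Second, Kaplan–Meier weighted averages of an integrable function of $T$ and finitely many covariates converge to its mean (Stute (1993)). We also use two tools.

*Tool 1.* Let $U_1,\ldots,U_p$ have bounded second moments. Suppose that $Ee^{\pm tU_j}\le e^{Vt^2/2}$, where $V\ge1$, for all but a fixed number of $j$. Then
$$n^{-1/2}\sum_j|b_jU_j|\le Vs(b)+R_n|b|_2\quad\text{for all }b,\qquad ER_n^2\to0. \tag{A.4}$$
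Indeed, take $R_n^2=n^{-1}\sum_j(|U_j|-Vt)_+^2$. Since $x_+^2\le t^{-2}e^{tx}$, each regular term of the sum has mean at most $2t^{-2}e^{-Vt^2/2}\le2t^{-2}n/p$. The same argument applies to $\max(|U_j|,|U_j'|)$ for two such arrays.

*Tool 2.* If $\sup_{\phi\in\mathcal F}|P_n\varsigma\phi|\le a+R$, with $a$ constant and $R\ge0$, then
$$E\Big(\sup_{\phi\in\mathcal F}\big|(P_n-P)|\phi|\big|-4a\Big)_+\le4ER. \tag{A.5}$$
This follows from the inequality $E\Phi(\sup|(P_n-P)|\phi||)\le E\Phi(4\sup|P_n\varsigma\phi|)$ for convex nondecreasing $\Phi\geq 0$. That inequality combines symmetrization (van der Vaart and Wellner (1996), Lemma 2.3.1) with contraction (Ledoux and Talagrand (1991), Theorem 4.12). We use it in the spirit of the small-ball method of Mendelson (2015).

**Proof of Proposition 1.** Put $\omega_\rho=G(T)/G_\rho(T)\in[G(T),1]$. The normal equations and (A.3) give
$$\|\theta_\rho-\theta_0\|^2\le KE\,\omega_\rho(\theta_\rho-\theta_0)^2=KE\,(\omega_\rho-1)\epsilon(\theta_\rho-\theta_0).$$
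Hence $\theta_\rho\to\theta_0$ as $\rho\downarrow0$. On $(0,\infty)$, the map $\rho\mapsto\omega_\rho$ is analytic with values in $L_\infty$, and the normal equations are boundedly invertible. So $\theta_\rho$ is analytic there. For $j\in S$, the function $\beta_{\rho,j}$ is nonzero near $\rho=0$, and therefore has finitely many zeros in $[0,1]$.

Let $\Pi$ be the orthogonal projection onto $\mathcal U=\{v\in L_2:v=\delta v,\ v\perp\mathcal L\}$. Let $\mathcal Mv=\Pi(Gv)$, a nonnegative self-adjoint operator on $\mathcal U$. For $0<\rho<1$, put $\kappa=\rho/(1-\rho)$ and $v=(1-\rho)u_\rho$. Then $0\ne v\in\mathcal U$ and $(G+\kappa)v=\delta(Y-\theta_\rho)$, so
$$v=(\mathcal M+\kappa)^{-1}\Pi(\delta Y).$$
By the spectral theorem, $\|v\|$ is continuous and strictly decreasing in $\kappa$, and tends to $0$ as $\kappa\to\infty$. By Fatou's lemma, its limit at $\kappa=0$ is at least $c_*$. If $c_*<\infty$, then $u_0\in\mathcal U$ and $\Pi(\delta Y)=\mathcal Mu_0$, so $\|v\|\le c_*$. Thus the limit equals $c_*$, and all claims follow. $\square$

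### A.2. Three lemmas

Let $\mathbf X$ be the $n\times p$ design matrix.

**Lemma 1.** *Whp, for all $b\in\mathbb R^p$, $f\in\mathcal H_n$ and $e\in\mathbb R^n$:*

(a) $\|X^Tb\|_n\le K\{|b|_2+s(b)\}$;

(b) $|b|_2+\|f\|\le K\{\|\delta(X^Tb+f)\|_n+s(b)\}$;

(c) *$e=\mathbf Xb'$ for some $b'$ with $s(b')\le2t\,n^{-1/2}|e|_2$.*

*Proof.* (a) For a fixed unit vector, (C2) gives $P(\|X^Tb\|_n^2>yM^2)\le2^ne^{-yn}$. Let $m=\lceil\ell_n^{-2}\rceil$, so that $m\log(ep/m)=O(n)$. A net argument gives $\|X^Tb\|_n\le K|b|_2$ for all $m$-sparse $b$, whp. Splitting a general $b$ into blocks of $m$ coordinates in order of decreasing magnitude proves (a). The same tail bound gives $\|\mathbf X\|_{op}\le K\sqrt p$ whp.

(b) Consider the functions $\delta(X^Tb+f)$ with $|b|_2+P|f|=1$ and $s(b)\le a$. Here $\|f\|\le\zeta_n$, because $\|f\|^2\le\|f\|_\infty P|f|$. Thus $E\sup|P_n\varsigma\delta f|\le\zeta_n(r_n/n)^{1/2}\to0$. Apply (A.4) to the subgaussian variables $\sqrt nP_n(\varsigma\delta X_j)$, and then use (A.5) and (A.3). Uniformly on this class,
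$$P_n\delta|X^Tb+f|\ge1/K-Ka-o_P(1).$$
For a small fixed $a$, homogeneity gives the bound on $|b|_2$. Next,
$$\sup_{f\in\mathcal H_n,\|f\|\le1}|(P_n-P)\delta f^2|=O_P\{\zeta_n(r_n/n)^{1/2}\},$$
so $\|f\|\le K\|\delta f\|_n$ whp. Part (a) and the triangle inequality now bound $\|f\|$.

(c) Let $\mathbf x_i$ be the rows of $\mathbf X$. By Chebyshev's inequality, $\min_i|\mathbf x_i|_2^2\ge p/2$ with probability $1-O(n/p)$. For a unit vector $v$, the sum $\sum_{i\ne l}v_iv_l\mathbf x_i^T\mathbf x_l$ is four times the average, over $I\subset\{1,\ldots,n\}$, of
$$\Big(\sum_{i\in I}v_i\mathbf x_i\Big)^T\Big(\sum_{l\notin I}v_l\mathbf x_l\Big).$$
Given the second factor, this product is subgaussian with scale at most $K$ times that factor's length. Take a union bound over all $I$ and a $1/4$-net of $v$. The off-diagonal part of $\mathbf X\mathbf X^T$ then has norm at most $K\sqrt n\|\mathbf X\|_{op}=o(p)$ whp. So $\mathbf X\mathbf X^T\succeq(p/4)I$, and $b'=\mathbf X^T(\mathbf X\mathbf X^T)^{-1}e$ has $|b'|_1\le\sqrt p\,|b'|_2\le2|e|_2$. $\square$

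**Lemma 2.** *Let $h(O)\ne0$ be bounded and let $a>0$. For large $n$, the variables $U_j=\sqrt n(P_n-P)(hX_j)/\|h\|$ satisfy the hypothesis of Tool 1 with $V=1+a$. Hence, uniformly in $b$,*
$$|(P_n-P)(hX^Tb)|\le(1+a)\|h\|s(b)+o_P(1)|b|_2 .$$

*Proof.* By (A.1) applied to $h^2$, we have $P(h^2X_j^2)\to\|h\|^2$ as $j\to\infty$. The variables $hX_j$ are uniformly subgaussian. Taylor expansion therefore gives
$$\log Ee^{\pm tU_j}\le\frac{t^2}{2}\Big\{\frac{P(h^2X_j^2)}{\|h\|^2}+K\ell_n\Big\}.\qquad\square$$

The next lemma shows that the constant $\|h\|$ is attained. The capped weights in its proof resemble the Gibbs weights of the random energy model (Derrida (1981)).

**Lemma 3.** *Let $|h(O)|$ have a finite exponential moment, and let $a_0>0$. Whp, there is $b\in\mathbb R^p$ with $(\mathbf Xb)_i=h(O_i)$ for all $i$ and $s(b)\le\|h\|+a_0$.*

*Proof.* We may take $\|h\|=1$. Write $h_i=h(O_i)$, fix $a\in(0,1/4)$, and put
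$$L=t^2/2,\qquad\vartheta=\ell_n(1-3a)^{1/2},\qquad B=e^{(1-a)L}.$$
We use only the $p'$ indices with $p/2<j\le p$. Then $B/p'\le2e^{-aL}/n$, and $P(h^2X_j^2)\to1$ uniformly over these indices by (A.1).

*Construction.* Clip $h_iX_{ij}$ at $\pm1/(4\vartheta)$, subtract the mean, and multiply by $\vartheta$. Call the result $x_{ij}$, so that $|x_{ij}|\le1/2$. We have $P(|hX_j|>y)\le K\exp(-y^{2/3}/K)$, and $1/\vartheta\gg(\log n)^{3/2}$ by (C4). Hence, for large $n$,
$$x_{ij}=\vartheta(h_iX_{ij}-\mu_j+d_{ij}),\qquad\mu_j=P(hX_j),\qquad(Ed_{ij}^4)^{1/4}\le n^{-2}.$$
Define
$$W_j=\prod_{i=1}^n(1+x_{ij}),\qquad\pi_j=\frac{\min(W_j,B)}{p'},\qquad b_j=\frac{\pi_j}{\vartheta},\qquad m=\sum_j\pi_j .$$
Taylor expansion gives $E(1+x_{ij})^{1+a}\le1+a(1+a)\vartheta^2\{1+o(1)\}/2$. Since $n\vartheta^2/2=(1-3a)L$, for large $n$ we get
$$B^{-a}EW_j^{1+a}\le e^{-a^2L}. \tag{A.6}$$

*Total mass.* Stop the $j$th partial product when it first exceeds $B$. Let $N_i$ be the average over $j$ of the stopped products after $i$ subjects. This is a martingale with $N_0=1$. Its $i$th increment is $\sum_j\pi'_jx_{ij}$, where the $\pi_j'$ are predictable, $0\le\pi_j'\le B/p'$, and $\sum_j\pi_j'\le N_{i-1}$. By (C2) and Hölder's inequality, the increment has conditional variance at most
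$$K\vartheta^2\{(B/p')N_{i-1}+n^{-4}N_{i-1}^2\}.$$
Iterating gives $E(N_n-1)^2\le Kt^2(e^{-aL}/n+n^{-4})$.

The difference $N_n-m$ is nonnegative and is at most the contribution to $N_n$ of the products that exceeded $B$. By optional stopping for their $(1+a)$th powers and (A.6), its mean is at most $e^{-a^2L}$. Therefore
$$m=1+o_P(1/t). \tag{A.7}$$

*Fitted values.* Let $W_j^i=W_j/(1+x_{ij})$, which is independent of $O_i$. Put
$$\pi_j^i=\frac{\min(W_j^i,B)}{p'},\qquad m_i=\sum_j\pi_j^i,\qquad D_i=\frac1{p'}\sum_jW_j^iI_{[W_j^i>2B/3]}.$$
Then $\pi_j=\pi_j^i(1+x_{ij})+e_{ij}$, where $|e_{ij}|\le2|x_{ij}|W_j^iI_{[W_j^i>2B/3]}/p'$. Also,
$$(\mathbf Xb)_i-mh_i=\sum_j\pi_j(X_{ij}/\vartheta-h_i),$$
and
$$(1+x_{ij})\Big(\frac{X_{ij}}\vartheta-h_i\Big)=\frac{X_{ij}}\vartheta+h_i(X_{ij}^2-1)+(d_{ij}-\mu_j)X_{ij}-h_ix_{ij}.$$
Condition on all subjects except $i$, and let $J=\sum_j\pi_j^i(X_{ij}^2-1)$. By the last part of (C2),
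$$Eh_i^2J^2\le(Eh_i^4J^2)^{1/2}(EJ^2)^{1/2}\le Km_i|\pi^i|_2 .$$
Bound the other terms by (C2), (A.1), and the Hölder and Minkowski inequalities. The conditional $L_2$ norm of $(\mathbf Xb)_i-mh_i$ is then at most
$$K\{|\pi^i|_2/\vartheta+(m_i|\pi^i|_2)^{1/2}+m_in^{-2}+D_i\}. \tag{A.8}$$
Here $|\pi^i|_2^2\le2m_ie^{-aL}/n$. So (A.8) is $o(1/t)$ on the event $\{m_i\le4,\ D_i\le t^{-2}\}$, which does not involve subject $i$.

These $n$ events hold simultaneously whp. Indeed, $m_i\le2m$ and $D_i\le(2/p')\sum_jW_jI_{[W_j>B/3]}$, and the last quantity has mean $O(e^{-a^2L})$ by (A.6). Markov's inequality and (A.7) now give $\|X^Tb-h\|_n=o_P(1/t)$.

Lemma 1(c) removes this error at a cost of $o_P(1)$ in $s$. Finally, $s(b)=m(1-3a)^{-1/2}$, and $a$ is arbitrary. $\square$

### A.3. Proof of Theorem 1

Fix $c\in[0,\infty]$, and write $\rho=\rho(c)$ and $c'=\lambda/\ell_n$. Call a quantity $o_*(1)$ if, for each $a>0$, there is a neighborhood of $c$ such that whp the quantity is at most $a$ in absolute value, simultaneously for all $\lambda\le\bar\lambda_n$ with $c'$ in that neighborhood. Bounds by constants are understood in the same locally uniform sense. By compactness of $[0,\infty]$ and Proposition 1, it suffices to prove that
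$$|\tilde\beta-\beta_\rho|_2+P|\tilde\eta-\eta_\rho|+|\hat\rho-\rho|=o_*(1).$$
For a pair $(b,f)$, let $e=Y-X^Tb-f(Z)$. Let $\tilde\theta$ and $\tilde e$ be the fit and residual of $(\tilde\beta,\tilde\eta)$. For $\alpha>0$ and any $u=\delta u$, completing the square gives
$$P_n\frac{\delta e^2}{2\alpha\hat g}=P_n(ue)-\frac\alpha2P_n(\hat gu^2)+R,\qquad R=P_n\frac{(\delta e-\alpha\hat gu)^2}{2\alpha\hat g}. \tag{A.9}$$

**Case I: $c\le c_*$ and $c<\infty$.** Let $u=u_\rho$, $N=\|u\|\in(0,\infty)$, and $\alpha=c'/N$. Then $u\perp\mathcal L$ and $\alpha=1-\rho+o_*(1)$. The estimate minimizes
$$\Psi(b,f)=P_n\frac{\delta e^2}{2\alpha\hat g}+Ns(b).$$
If $\lambda=0$, we restrict to pairs with $\delta_ie_i=0$ for all $i$, and set the first term of $\Psi$ and $R$ to zero. Then (A.9) still holds. Put $\Psi_*=(1-\rho)P(Gu^2)/2+\rho N^2$.

*Step 1: the optimal value.* Fix $a>0$. Choose $\theta'=X^Tb'+f'$, with $b'$ finitely supported and $f'\in\bigcup_n\mathcal H_n$, such that $\|\theta'-\theta_\rho\|\le a$. Choose $y$ so that $u'=uI_{[|u|\le y,\,Y\le y]}$ satisfies $\|u'-u\|\le a$. The function
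$$h=\delta(Y-\theta')-(1-\rho)Gu'$$
has an exponential moment, and $\|h-\rho u\|\le2a$. Take $b$ from Lemma 3, with $s(b)\le\rho N+3a$.

The pair $(b'+b,f')$ has residuals $(1-\rho)Gu'$ on the uncensored subjects. So the first term of $\Psi$ is zero if $\rho=1$, and otherwise equals $(1-\rho)P(Gu'^2)/2+o_*(1)$. Since $s(b')\to0$ and $a$ is arbitrary,
$$\Psi(\tilde\beta,\tilde\eta)\le\Psi_*+o_*(1). \tag{A.10}$$
As $\hat g\le1$, both $s(\tilde\beta)$ and $\|\delta\tilde e\|_n$ are bounded. Lemma 1 then gives
$$s(\tilde\beta)+|\tilde\beta|_2+\|\tilde\eta\|+\|X^T\tilde\beta\|_n+\|\delta\tilde\eta\|_n\le K. \tag{A.11}$$

*Step 2: the fit on the sample.* For bounded $h$, the supremum of $|(P_n-P)hf|$ over the unit ball of $\mathcal H_n$ is $O_P\{(r_n/n)^{1/2}\}$. Truncating $u$ and using (A.11), we get $P_n(u\tilde\eta)=o_*(1)$. Also $P(uY)=P(G_\rho u^2)$. Thus (A.9) gives
$$\Psi(\tilde\beta,\tilde\eta)=\Psi_*+R+\Gamma+o_*(1),\qquad\Gamma=Ns(\tilde\beta)-P_n(uX^T\tilde\beta).$$
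For every bounded $h$, the Cauchy–Schwarz inequality, (A.11) and $u\perp\mathcal L$ give
$$\big|\Gamma-\{\|h\|s(\tilde\beta)-(P_n-P)(hX^T\tilde\beta)\}\big|\le K\|h-u\|+o_*(1). \tag{A.12}$$
By Lemma 2, the negative part of $\Gamma$ is $o_*(1)$. Since $R\ge0$, (A.10) forces $R=o_*(1)$ and $\Gamma=o_*(1)$.

The first of these gives $\|\delta\tilde e-(1-\rho)Gu\|_n=o_*(1)$. Subtracting from $\delta(Y-\theta_\rho)=G_\rho u$, we obtain
$$\|\delta(\tilde\theta-\theta_\rho)-\rho u\|_n=o_*(1). \tag{A.13}$$
The second then gives $Ns(\tilde\beta)=P_nu(\tilde\theta-\theta_\rho)+o_*(1)=\rho N^2+o_*(1)$. Hence $\hat\rho=s(\tilde\beta)/\{c'+s(\tilde\beta)\}=\rho+o_*(1)$.

*Step 3: the fit off the sample.* Choose $K_0$ so that $E_0=\{|X^T\beta_0|+|X^T\beta_\rho|\le K_0\}$ has $P(E_0^c\mid Z)\le q_0$. Choose $K_1$ so that $E_1=\{|\eta_\rho(Z)|\le K_1\}$ has probability at least $1/2$. For small $x>0$, let
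$$A=E_0\cap E_1\cap\{\delta=1,\ |Y-\theta_\rho|\le x\}.$$
Constants in this step do not depend on $x$.

By (C1), $P(A\mid X,Z)$ lies between $x/K$ and $Kx$ on $E_0\cap E_1$. Hence $P(A)\asymp x$. Under $P_A=P(\cdot\mid A)$, the density of $(X,Z)$ relative to its original law is at most $K$, and is at least $1/K$ on $E_0\cap E_1$. By (A.2),
$$P_A|X^Tb+f|\ge\{|b|_2+P(|f|I_{E_1})\}/K\qquad(b\in l_2,\ f\in\mathcal H). \tag{A.14}$$

On $A$ we have $|u|\le Kx$, so $\|uI_A\|\le Kv$, where $v=x^{3/2}$. Choose a bounded $h$ that vanishes on $A$ and has $\|h-u\|\le Kv$. Define $U_j$ from $h$ as in Lemma 2. By (A.11), (A.12) and $\Gamma=o_*(1)$, whp and locally uniformly, $\tilde\beta$ belongs to
$$\mathcal B=\Big\{b:\ |b|_2+s(b)\le K,\quad s(b)-n^{-1/2}\sum_j|b_jU_j|\le Kv\Big\}.$$

Let $I=\{i:O_i\in A\}$. Let $\mathcal G$ be the $\sigma$-field generated by $I$ and the observations outside $I$. Because $h$ vanishes on $A$, the $U_j$ and the set $\mathcal B$ are $\mathcal G$-measurable. Given $\mathcal G$, the observations in $I$ are iid with law $P_A$. We work on the event $|I|\ge nP(A)/2$, which holds whp.

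Put $V_j=|I|^{-1/2}\sum_{i\in I}\varsigma_iX_{ij}$, with $V_j=0$ if $I$ is empty. Then $E(e^{yV_j}\mid\mathcal G)\le e^{Ky^2}$ for all $y$. By Lemma 2 with $a=v$, both arrays $U_j\pm\sqrt v\,V_j$ satisfy the hypothesis of Tool 1 with $V=1+Kv$. Therefore
$$n^{-1/2}\sum_j|b_j|\big(|U_j|+\sqrt v\,|V_j|\big)\le(1+Kv)s(b)+R_n|b|_2 .$$
For $b\in\mathcal B$, the $U_j$ terms alone are at least $s(b)-Kv$. Subtracting them gives
$$\sup_{b\in\mathcal B}\Big|\frac1{|I|}\sum_{i\in I}\varsigma_i(\mathbf Xb)_i\Big|\le K\Big(\frac vx\Big)^{1/2}+\frac{KR_n}{(vx)^{1/2}} .$$
The first term is $Kx^{1/4}$, and the second has conditional mean $o_P(1)$. The corresponding signed averages of $\theta_\rho$, and of $f\in\mathcal H_n$ with $\|f\|\le K$, have suprema with conditional mean $O\{(r_n/|I|)^{1/2}\}$.

Now apply (A.5), conditionally on $\mathcal G$, to the class $\{X^Tb+f-\theta_\rho:b\in\mathcal B,\ f\in\mathcal H_n,\ \|f\|\le K\}$. This yields
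$$P_A|\tilde\theta-\theta_\rho|\le\frac1{|I|}\sum_{i\in I}|(\tilde\theta-\theta_\rho)(O_i)|+Kx^{1/4}+o_*(1).$$
By (A.13), the average on the right is at most $Kx+o_*(1)$. Since $x$ is arbitrary, (A.14) shows that
$$|\tilde\beta-\beta_\rho|_2+P(|\tilde\eta-\eta_\rho|I_{E_1})=o_*(1).$$
Finally, (A.11) bounds $\|\tilde\eta-\eta_\rho\|$ independently of $K_1$. Letting $K_1\to\infty$ removes the indicator.

**Case II: $c>c_*$ or $c=\infty$.** Compare with $(\beta_0,f')$, where $f'\in\bigcup_n\mathcal H_n$ approximates $\eta_0$. Stute's strong law and $\bar\lambda_n\to0$ give
$$P_n\{\delta\tilde e^2/(2\hat g)\}+c's(\tilde\beta)\le\sigma^2/2+o_*(1).$$
So (A.11) holds again.

Let $D=\{|\epsilon|\le y,\ T\le y\}$, $u=\delta\epsilon I_D/G$, and $d=\|\epsilon I_{D^c}\|$. Then $u$ is bounded, $\|u\|\le c_*$, and $d\to0$ as $y\to\infty$. Moreover, $|P(u\theta)|\le d\|\theta\|$ for $\theta\in\mathcal L$, and $P(uY)-P(Gu^2)/2\ge\sigma^2/2-Kd$. Use (A.9) with $\alpha=1$, together with Lemma 2, to get
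$$R+\{c'-(1+a)\|u\|\}s(\tilde\beta)\le Kd+o_*(1).$$
For small $a$ and a suitable neighborhood of $c$, the factor in braces exceeds a positive constant that does not depend on $y$. Letting $y\to\infty$ gives $s(\tilde\beta)=o_*(1)$ and
$$\|\delta(\tilde\theta-\theta_0)\|_n=\|\delta(\epsilon-\tilde e)\|_n=o_*(1).$$
Apply Lemma 1(b) to $(\tilde\beta-\beta_0,\tilde\eta-f')$ and let $f'\to\eta_0$. This gives $|\tilde\beta-\beta_0|_2+\|\tilde\eta-\eta_0\|=o_*(1)$. Also $\hat\rho=o_*(1)$. $\square$

### A.4. Proof of Corollary 1

If $G\equiv1$, then $\theta_\rho=\theta_0$ for all $\rho$, which gives (a). Sufficiency in (b) follows from Theorem 1 and Proposition 1. For necessity, by passing to a subsequence, it is enough to show that $\beta_\rho\ne\beta_0$ when $\rho>0$.

Let $\omega=G/G_\rho$. The function $1/\omega=1-\rho+\rho/G$ is log-convex, so $\omega$ is log-concave. Put $V=X^T\beta_0$, and let $\mathrm{Cov}_\omega$ denote covariance after reweighting by $\omega(T)$. If $\beta_\rho=\beta_0$, the normal equations for $V$ and for all functions of $Z$ give
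$$E\big[E\{\omega(T)\mid Z\}\,\mathrm{Cov}_\omega(\epsilon,V\mid Z)\big]=0. \tag{A.15}$$
Fix $Z$, absorb $\eta_0(Z)$ into the argument of $\omega$, and take an independent copy $(\epsilon',V')$. The conditional covariance is a positive multiple of
$$E\big[(\epsilon-\epsilon')(V-V')\{\omega(V+\epsilon)\omega(V'+\epsilon')-\omega(V+\epsilon')\omega(V'+\epsilon)\}\big].$$
The integrand is nonpositive by log-concavity. Since $V$ is nondegenerate and $\epsilon$ has a positive density, the expectation vanishes only if $\omega(y+d)/\omega(y)$ is constant in $y$ for some $d\ne0$. As $\omega$ is monotone with $\omega(-\infty)=1$, this forces $G\equiv1$. So the covariance is negative, contradicting (A.15). $\square$

### A.5. Proof of Theorem 2

The contraction below is in the style of Zhang (2010). What is different is its starting point, which need not be consistent. Drop the subscript $n$, and put $\tau=\lambda^{1/(1+\gamma)}$ and $\chi=(\nu+\lambda)/\tau=o_P(1)$. Write
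$$Q_n(\beta_0+\Delta)=Q_n(\beta_0)+\nabla Q_n(\beta_0)^T\Delta+|\Delta|_Q^2/2 .$$
Since $w_i\ge\delta_i/n$ and $\ell_n\le\nu$, Lemma 1(b) gives
$$|\Delta|_2\le K(|\Delta|_Q+\nu|\Delta|_1). \tag{A.16}$$

Let $R_m=|\beta^{(m)}_{S^c}|_2$ and $b_0=\frac12\min_{j\in S}\min(|\beta_{0j}|,|\beta_{\rho(c),j}|)>0$. We show by induction that
$$\min_{j\in S}|\beta_j^{(m)}|\ge b_0,\qquad R_m\le|\beta_{\rho(c)}|_2+1. \tag{A.17}$$
By Theorem 1, this holds whp for $m=0$. The rest of the argument is deterministic once $\chi$ is small enough.

Assume (A.17) at step $m$, and let $J=\{j\notin S:|\beta_j^{(m)}|>\tau\}$. Then $|J|\le R_m^2/\tau^2$. The penalty coefficients are at most $K\lambda$ on $S$. Their minimum $\mu$ outside $S\cup J$ is at least $\tau\geq 2\nu$. Let $\Delta=\beta^{(m+1)}-\beta_0$. Comparison with $\beta_0$ gives
$$\tfrac12|\Delta|_Q^2+(\mu-\nu)|\Delta_{(S\cup J)^c}|_1\le H|\Delta|_2,\qquad H=\nu(|S|+|J|)^{1/2}+K\lambda . \tag{A.18}$$
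It follows that $\nu|\Delta|_1\le2H|\Delta|_2$. Since $H\le K\chi(R_m+\tau)$ is small, (A.16) gives $|\Delta|_2\le K|\Delta|_Q$. Then (A.18) gives
$$|\Delta|_2+|\Delta|_Q\le KH\le K\chi(R_m+\tau). \tag{A.19}$$
This proves (A.17) at step $m+1$, gives the correct signs on $S$, and shows that $R_{m+1}\le(R_m+\tau)/4$.

As $\tau\ge n^{-1/2}$, we have $R_m\le\tau$ for all $m\ge\log n$. From then on, $J$ is empty and (A.19) gives the stated error bound. If $R_m>0$, then also $\mu\ge\tau(\tau/R_m)^\gamma\ge\tau^2/R_m$, because $\gamma\ge1$. So (A.18) gives
$$R_{m+1}\le K\chi^2R_m\le e^{-3}R_m.$$
After a further $\lceil\log n\rceil$ steps, $\mu\ge\tau n^3\ge n^2$. On the other hand, $\sum_iw_i\le1$ and $\max_{i,j}|X_{ij}|\le\sqrt n$ whp. Hence
$$|\nabla Q_n(\beta^{(m+1)})|_\infty\le\nu+\sqrt n\,|\Delta|_Q<n^2 .$$
The optimality conditions force $\beta^{(m+1)}_{S^c}=0$, and these coordinates stay zero. $\square$

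### A.6. Proof of Proposition 2

Let $x=n^{-1/(4+2k)}$ and choose $y$ with $\bar F(y)=x$. The inequality of Bitouzé, Laurent, and Massart (1999), with failure and censoring interchanged, implies that $\sup\bar F|\hat G-G|=O_P(n^{-1/2})$. Thus $|\hat G/G-1|=O_P(x)$ uniformly on $(-\infty,y]$.

Let $w_i^\circ=\delta_iI_{[Y_i\le y]}/\{nG(Y_i)\}$, which is at most $Kx^{-k}/n$. The sum of these weights is $1-x+O_P(x^2)$, while $\sum_iw_i\le1$. Hence $\sum_i|w_i-w_i^\circ|=O_P(x)$.

Whp, $\max_i|\epsilon_i|\le K\log n$ and $\max_{i,j}|X_{ij}|\le K(\log p)^{1/2}$. Truncate the errors at $K\log n$. Then $\sum_iw_i^\circ\epsilon_iX_{ij}$ has mean $O\{x(\log n)^{3/2}\}$, and is subgaussian about its mean with scale $O(x^2\log n)$. Therefore
$$\max_j\Big|\sum_iw_i\epsilon_iX_{ij}\Big|=O_P\{x(\log n)(\log p)^{1/2}\}.$$
The same decomposition, with a second moment bound for the centered part and $r_n\le\zeta_n^2$, gives
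$$\sup_{f\in\mathcal H_n,\|f\|\le1}\Big|\sum_iw_i\epsilon_if(Z_i)\Big|=O_P(\zeta_nx\log n).$$

Let $\Pi_w$ be the projection onto $\mathcal H_n$ in the weighted inner product $\langle\cdot,\cdot\rangle_w$. Lemma 1(b) gives $\|f\|\le K\|f\|_w$ on $\mathcal H_n$, so $\|\Pi_w\epsilon\|_w=O_P(\zeta_nx\log n)$. Finally,
$$-\partial_jQ_n(\beta_0)=\langle X_j,\epsilon\rangle_w-\langle X_j,\Pi_w\epsilon\rangle_w+\langle X_j,\eta_0-\Pi_w\eta_0\rangle_w .$$
Since $\|X_j\|_w\le K(\log p)^{1/2}$ and $\|\eta_0-\Pi_w\eta_0\|_w\le a_n$, the bound follows. The term $\ell_n$ in $\nu_n$ is of smaller order. $\square$

## References

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* **37**, 1705-1732.

Bitouzé, D., Laurent, B. and Massart, P. (1999). A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. *Ann. Inst. H. Poincaré Probab. Statist.* **35**, 735-763.

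Byrd, J. and Lipton, Z. (2019). What is the effect of importance weighting in deep learning? *Proc. 36th International Conference on Machine Learning*.

Chetverikov, D., Liao, Z. and Chernozhukov, V. (2021). On cross-validated Lasso in high dimensions. *Ann. Statist.* **49**, 1300-1317.

Chinot, G., Löffler, M. and van de Geer, S. (2022). On the robustness of minimum norm interpolators and regularized empirical risk minimizers. *Ann. Statist.* **50**, 2306-2333.

Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* **24**, 2613-2626.

DeVore, R., Petrova, G. and Wojtaszczyk, P. (2009). Instance-optimality in probability with an $l_1$-minimization decoder. *Appl. Comput. Harmon. Anal.* **27**, 275-288.

Goldberger, A. S. (1981). Linear regression after selection. *J. Econometrics* **15**, 357-366.

Han, Q. and Shen, Y. (2023). Universality of regularized regression estimators in high dimensions. *Ann. Statist.* **51**, 1799-1823.

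Huang, J. and Ma, S. (2010). Variable selection in the accelerated failure time model via the bridge method. *Lifetime Data Anal.* **16**, 176-195.

Koehler, F., Zhou, L., Sutherland, D. J. and Srebro, N. (2021). Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. *Advances in Neural Information Processing Systems* **34**.

Kur, G., Abdalla, P., Bizeul, P. and Yang, F. (2024). Minimum norm interpolation meets the local theory of Banach spaces. *Proc. 41st International Conference on Machine Learning*.

Lecué, G. and Shang, Z. (2026). Sharp convergence rate of the estimation error of LASSO via the Feature Space Decomposition method. arXiv:2610.30622.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

Litvak, A. E., Pajor, A., Rudelson, M. and Tomczak-Jaegermann, N. (2005). Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.* **195**, 491-523.

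Ma, S. and Du, P. (2012). Variable selection in partly linear regression model with diverging dimensions for right censored data. *Statist. Sinica* **22**, 1003-1020.

Mendelson, S. (2015). Learning without concentration. *J. ACM* **62**, Article 21.

Saligrama, V. and Zhao, M. (2011). Thresholded basis pursuit: LP algorithm for order-wise optimal support recovery for sparse and approximately sparse signals from noisy random measurements. *IEEE Trans. Inform. Theory* **57**, 1567-1586.

Stute, W. (1993). Consistent estimation under random censorship when covariables are present. *J. Multivariate Anal.* **45**, 89-103.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

Wang, G., Donhauser, K. and Yang, F. (2022). Tight bounds for minimum $l_1$-norm interpolation of noisy data. *Proc. 25th International Conference on Artificial Intelligence and Statistics*.

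Wojtaszczyk, P. (2010). Stability and instance optimality for Gaussian measurements in compressed sensing. *Found. Comput. Math.* **10**, 1-13.

Zhang, T. (2010). Analysis of multi-stage convex relaxation for sparse regularization. *J. Mach. Learn. Res.* **11**, 1081-1107.

Zhou, L., Koehler, F., Sur, P., Sutherland, D. J. and Srebro, N. (2022). A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models. *Advances in Neural Information Processing Systems* **35**.

Zou, H. (2006). The adaptive Lasso and its oracle properties. *J. Amer. Statist. Assoc.* **101**, 1418-1429.
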